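# Localization of the *em* Estimator for Bradley-Terry Models

Claude

*Autonomous unpublished manuscript*

The *em* estimator of Fujimoto, Hino, and Murata fits the Bradley-Terry model by finding the point of the probability simplex closest to a family of data manifolds. This letter asks whether that point stays near the truth as the number $n$ of items grows. We assume a correct model, $L$ comparisons of each compared pair, and uniform weights. The estimate is the ground state of a random energy, and it can concentrate on a few items. On the complete graph with $L$ fixed, one item that is stronger than the rest by a sufficiently large constant factor receives almost all the probability. On every connected regular graph of fixed degree at least three and spectral gap $\lambda\le(\log n)^{-2}$, a small constant error for all strengths in a bounded range takes $L$ of order exactly $1/\lambda$. For equal items on a torus of dimension $d=2$ or $3$, almost all the probability goes to $o(n)$ items when $1\ll L\ll n^{2/d-1/2}$. This threshold is sharp up to logarithmic factors. For equal items on tori, polylogarithmic $L$ suffices for the *em* estimator when $d\ge4$, and for maximum likelihood when $d\ge2$.

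## 1 Introduction

The Bradley-Terry (BT) model (Bradley & Terry, 1952) turns pairwise comparisons into a probability distribution on items. Suppose, for example, that many equally strong clubs are spread over a country and that each plays $L$ games against each of its neighbors. By chance, the results in some districts will be nearly transitive, while other districts will have many cycles of wins. When $L$ is large, we would still expect all clubs to receive about the same rating.

Fujimoto, Hino, and Murata (2011) proposed an estimator based on the *em* algorithm (Amari, 1995). Each observed ratio defines an $m$-flat data manifold, and the estimate minimizes the sum of Kullback-Leibler (KL) divergences from these manifolds. Unlike the likelihood, this objective involves the total probability of the two compared items. It can therefore be lowered by moving probability away from comparisons that fit badly. We ask how many comparisons are needed to keep this effect under control. We know of no earlier error analysis of the estimator for growing $n$.

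We answer the question for uniform weights and three kinds of design.

1. **All pairs are compared, with $L$ fixed.** An item of true probability $O(1/n)$ can receive probability $0.99$ (theorem 1). The maximum likelihood estimator (MLE) is consistent in this setting (Simons & Yao, 1999).
2. **The comparison graph is connected and regular, of fixed degree at least three.** Let $\lambda$ be its spectral gap, and let the strengths lie in a bounded range. The error is $O((L\lambda)^{-1/2})$ once $L\ge C\log^2n$ (theorem 2). On every such graph, it is bounded away from zero for some strengths when $L\le c/\lambda$ (theorem 3).
3. **The graph is a torus and the items are equal.** The estimate has a localization transition at a polynomial value of $L$ in dimensions two and three, but not in higher dimensions (theorems 4 and 5; see Table 1).

Table 1: Results for $n$ Equal Items on a $d$-Dimensional Torus.

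| $d$ | *em* estimate concentrates on $o(n)$ items | *em* estimate is consistent | MLE is consistent |
|---|---|---|---|
| $2$ | $1\ll L\ll n^{1/2}$ | $L\ge n^{1/2}\log^{18}n$ | $L\ge\log^{18}n$ |
| $3$ | $1\ll L\ll n^{1/6}$ | $L\ge n^{1/6}\log^{18}n$ | $L\ge\log^{18}n$ |
| $\ge4$ | — | $L\ge\log^{18}n$ | $L\ge\log^{18}n$ |

The closest statistical work concerns other estimators. For large $L$, effective resistance governs the errors of least squares and of the MLE (Hendrickx, Olshevsky, & Saligrama, 2019; Chen, 2023). For strengths in a bounded range, the MLE is consistent on any graph when $L\lambda\gg\log^2n$ (Han, Luo, & Xu, 2026). Yang and Ma (2026) give a comparable guarantee that also covers Rank Centrality (Negahban, Oh, & Shah, 2017). These are sufficient conditions. Theorem 3 shows that for the *em* estimator a spectral gap condition is also necessary, on each graph of its class.

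Eigenvector centrality is known to localize around hubs (Martin, Zhang, & Newman, 2014). Our graphs have no hubs, and on the torus the only cause is sampling noise. Dimension four is known to be critical for linear random Schrödinger operators (Merkl & Wüthrich, 2001; Gabriel & Rosati, 2026). Those results do not apply to our nonlinear energy, and we do not use them.

Section 2 interprets the estimator as a ground state. Sections 3, 4, and 5 treat complete graphs, regular graphs, and tori. Section 6 discusses the scope of the results.

## 2 The *em* Estimator and Its Interpretation as a Ground State

In this section, we write the objective in closed form and derive the identities used later.

**2.1 The Estimator.** Let $(\Lambda,E)$ be a connected simple graph on $n\ge3$ items, with each edge $e=(i,j)$ given an orientation. Put $(\nabla f)_e=f_i-f_j$ and $\Delta=\nabla^\top\nabla$. The spectral gap $\lambda$ is the smallest positive eigenvalue of $\Delta$. Products of vectors are entrywise, $\|\cdot\|$ is the Euclidean norm, and $\theta(W)=\sum_{i\in W}\theta_i$.

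The true distribution $P^*$ is proportional to a vector $\beta$ of strengths. Each edge is compared $L$ times, all independently, and $i$ beats $j$ with probability $p_{ij}=\beta_i/(\beta_i+\beta_j)$. Let $\alpha_{ij}=1-\alpha_{ji}$ be the observed frequency. We measure error by total variation distance, written TV. "With high probability" means with probability tending to one.

The data manifold $\mathcal D^e$ consists of the distributions $\{\pi_k\}$ with $\pi_i:\pi_j=\alpha_{ij}:\alpha_{ji}$. For a vector $\theta\ge0$, define

$$g_e(\theta)=\Big(\frac{\theta_i}{\alpha_{ij}}\Big)^{\alpha_{ij}}\Big(\frac{\theta_j}{\alpha_{ji}}\Big)^{\alpha_{ji}},\qquad h_e(\theta)=\theta_i+\theta_j-g_e(\theta),\qquad H=\sum_eh_e,\tag{2.1}$$

where a factor with exponent zero is one. Each $h_e$ is nonnegative, convex, and homogeneous of degree one.

Let $Q=\{\theta_i\}$ be a distribution. Among the points $P\in\mathcal D^e$ with $\pi_i+\pi_j=t$, the least value of $D_{KL}(P,Q)$ is

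$$(1-t)\log\frac{1-t}{1-\theta_i-\theta_j}+t\log\frac t{g_e}.$$

Its minimum over $t$ is $-\log(1-h_e)$. With uniform weights, the objective of Fujimoto et al. (2011, equation 2.8) is therefore proportional to

$$F(Q)=-\sum_e\log(1-h_e(Q)).\tag{2.2}$$

We have $H\le F$, and $F\le H/(1-H)$ when $H<1$. The *em* estimate $\hat Q=\{\hat\theta_i\}$ is a minimizer of $F$. Since $F$ can be finite on the boundary, we minimize over the closed simplex. All our results hold for every minimizer.

**2.2 Ground State Representation.** Write $\alpha_e^-=\min(\alpha_{ij},\alpha_{ji})$, and put

$$A_e(f)=\alpha_{ij}f_i^2+\alpha_{ji}f_j^2-f_i^{2\alpha_{ij}}f_j^{2\alpha_{ji}},\qquad \rho_{ij}=\sqrt{\alpha_{ji}\theta_i}-\sqrt{\alpha_{ij}\theta_j}.$$

The first relation below is a nonlinear ground state representation, in the spirit of Frank and Seiringer (2008). The second is the refined Young inequality of Kittaneh and Manasrah (2010, 2011).

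**Lemma 1.** *Change of reference vector: For $\theta,f\ge0$, with $g_e=g_e(\theta)$,*

$$h_e(\theta f^2)=(\theta_i-\alpha_{ij}g_e)f_i^2+(\theta_j-\alpha_{ji}g_e)f_j^2+g_eA_e(f),\tag{2.3}$$

$$\alpha_e^-(\nabla f)_e^2\le A_e(f)\le(1-\alpha_e^-)(\nabla f)_e^2,\tag{2.4}$$

$$\alpha_e^-h_e(\theta)\le\rho_{ij}^2\le h_e(\theta).\tag{2.5}$$

**Proof.** Equation 2.3 is a substitution. If $\alpha_e^-=0$, then $A_e=0$ and $h_e=\rho_{ij}^2$. Otherwise we may assume $f>0$ by continuity. As a function of $\alpha_{ij}$, $A_e$ is concave, vanishes at $0$ and $1$, and equals $(\nabla f)_e^2/2$ at $1/2$. This gives equation 2.4. Applying it with $f_i^2=\theta_i/\alpha_{ij}$ and $f_j^2=\theta_j/\alpha_{ji}$ gives equation 2.5. ∎

For $\theta>0$, summing equation 2.3 yields

$$H(\theta f^2)=\sum_iV_i(\theta)\,\theta_if_i^2+\sum_eg_e(\theta)A_e(f),\qquad V_i=\frac{\partial H}{\partial\theta_i}=\sum_{j\sim i}\Big(1-\frac{\alpha_{ij}g_e}{\theta_i}\Big).\tag{2.6}$$

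Thus $H$ is a potential energy plus a kinetic energy. The estimate is the ground state of a reweighted form of it.

**Lemma 2.** *The estimate as a ground state: Let $\hat w_e=1/(1-h_e(\hat Q))$, $\hat H=\sum_e\hat w_eh_e$, and $\hat\mu=\hat H(\hat Q)$. Then $\hat Q$ minimizes $\hat H$ on the simplex, and for all $f\ge0$,*

$$\hat H(\hat\theta f^2)=\hat\mu\sum_i\hat\theta_if_i^2+\sum_e\hat w_e\,g_e(\hat\theta)A_e(f).\tag{2.7}$$

**Proof.** The weights are finite because $F$ is finite at the uniform distribution. By convexity of $h_e$, for every $Q$ and small $t\ge0$,

$$F(\hat Q)\le-\sum_e\log\big(1-(1-t)h_e(\hat Q)-th_e(Q)\big).$$

Differentiating at $t=0$ gives $\hat H(Q)\ge\hat\mu$. Hence $\hat H(\hat\theta f^2)-\hat\mu\sum_i\hat\theta_if_i^2$ is minimal at $f=1$. Since $A_e$ vanishes there to second order, equation 2.3 gives

$$\sum_{j\sim i}\hat w_e\big(\hat\theta_i-\alpha_{ij}g_e(\hat\theta)\big)=\hat\mu\,\hat\theta_i.\tag{2.8}$$

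Substituting this in the weighted sum of equation 2.3 proves the claim. ∎

Equation 2.8 has a simple meaning. We have $g_e=\delta_e(\theta_i+\theta_j)$, where $-\log\delta_e$ is the KL divergence from the observed Bernoulli distribution to the fitted one. Replacing every $\delta_e$ by one turns equation 2.8 into $\sum_{j\sim i}(\alpha_{ji}\theta_i-\alpha_{ij}\theta_j)=0$, the balance equation of Rank Centrality. The *em* estimator adds a loss of mass on each edge that fits imperfectly, and it returns the lost mass in proportion to $\hat\theta$.

**2.3 Estimates on One Edge.** Assume $\beta\in[1,\kappa]^\Lambda$, and let constants depend on $\kappa$. Define

$$\xi_e=\sqrt{\frac{\beta_i+\beta_j}{p_{ij}p_{ji}}}\,(\alpha_{ij}-p_{ij}),\qquad(\nabla_\beta v)_e=\sqrt{\frac{\beta_i\beta_j}{\beta_i+\beta_j}}\,(v_i-v_j).$$

The $\xi_e$ are independent and centered, with variance $(\beta_i+\beta_j)/L$. They are subgaussian with variance proxy $C/L$.

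**Lemma 3.** *Quadratic approximation: For $f\ge0$,*

$$h_e(\beta f^2)\le C\big[(\nabla f)_e^2+\xi_e^2(f_i^2+f_j^2)\big],\qquad(\nabla f)_e^2\le C\big[h_e(\beta f^2)+\xi_e^2(f_i^2+f_j^2)\big].\tag{2.9}$$

*If $|\xi_e|,|v_i|,|v_j|\le\delta$ and $\delta$ is small, then*

$$2h_e(\beta e^v)=(1+O(\delta))\,(\xi-\nabla_\beta v)_e^2+O(\delta\xi_e^2).\tag{2.10}$$

**Proof.** At $\theta=\beta f^2$ we have $\rho_{ij}=(\nabla_\beta f)_e+O(|\xi_e|(f_i+f_j))$. Equation 2.5 gives the second bound in equation 2.9, and also the first when $\alpha_e^-\ge1/(2+2\kappa)$. Otherwise $|\xi_e|\ge c$, and $h_e\le\theta_i+\theta_j$ suffices.

Taylor expansion of $h_e=(\theta_i+\theta_j)(1-\delta_e)$ in $\alpha_{ij}-p_{ij}$ and $v_i-v_j$ gives

$$2h_e=(\xi-\nabla_\beta v)_e^2+O\big(\delta[\xi_e^2+(\nabla_\beta v)_e^2]\big).$$

Finally, $(\nabla_\beta v)_e^2\le2\xi_e^2+2(\xi-\nabla_\beta v)_e^2$. ∎

## 3 Condensation on the Complete Graph

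We begin with the design in which every pair is compared. Probability placed on an item costs nothing on an edge where that item won every game. This alone can make the estimate collapse.

**Theorem 1.** *Condensation on one item: Fix $L\ge1$ and $0<\delta<1$. Let the graph be complete, with $\beta_1=L^2/\delta$ and $\beta_i=1$ for $i\ne1$. With high probability as $n\to\infty$,*

$$\hat\theta_1\ge1-C\delta\log(2/\delta),$$

*where $C$ is an absolute constant.*

**Proof.** For distinct $i,j,k\ne1$, put $\omega_{ijk}=\sqrt{\alpha_{ji}\alpha_{kj}\alpha_{ik}}-\sqrt{\alpha_{ij}\alpha_{jk}\alpha_{ki}}$. Then

$$\omega_{ijk}\sqrt{\theta_i}=\sqrt{\alpha_{kj}\alpha_{ik}}\,\rho_{ij}+\sqrt{\alpha_{ij}\alpha_{ik}}\,\rho_{jk}+\sqrt{\alpha_{ij}\alpha_{jk}}\,\rho_{ki}.$$

By equation 2.5, $\omega_{ijk}^2\theta_i\le3(h_{ij}+h_{jk}+h_{ki})$. Jensen's inequality gives

$$\mathbb E\,\omega_{ijk}^2\ge\tfrac14\big(1-(1-1/L)^{3/2}\big)\ge\frac1{4L}.$$

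By the bounded differences inequality, with high probability $\sum_{\{j,k\}}\omega_{ijk}^2\ge n^2/(9L)$ for every $i\ne1$. Summing over triangles shows that, for all $Q$,

$$F(Q)\ge H(Q)\ge\frac{n(1-\theta_1)}{81L}.\tag{3.1}$$

Now evaluate $F$ at $\theta_1=1-\delta$ and $\theta_j=\delta/(n-1)$. By equation 2.9, the edges that avoid item 1 contribute at most $C\delta n/L$ with high probability. The edges with $\alpha_{1j}=1$ have $h_e=\theta_j$ and contribute $O(\delta)$ in total. With high probability, at most $2nL/\beta_1=2\delta n/L$ edges remain, and each contributes at most $\log(2/\delta)$. Comparison with equation 3.1 completes the proof. ∎

## 4 Estimation on Regular Graphs

In this section, the graph is $D$-regular with $D\ge3$, and $\kappa>1$ is fixed. The positive constants $c$ and $C$ depend only on $D$ and $\kappa$. A *tour* of a connected subgraph is a closed walk that crosses each edge of a spanning tree twice. It visits each vertex at most $D$ times.

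**4.1 Upper Bound.** We first show that the kinetic energy prevails when $L\lambda$ is large.

**Theorem 2.** *Error bound: If $\beta\in[1,\kappa]^\Lambda$ and $L\ge C\log^2n$, then $\mathrm{TV}(\hat Q,P^*)\le C/\sqrt{L\lambda}$ with probability at least $1-1/n$.*

**Proof.** Let $m=\lceil\log n\rceil$. Cutting a tour into pieces, we cover $\Lambda$ by connected sets $K$ with $m\le|K|\le2Dm$, each vertex lying in at most $D$ of them. By Bernstein's inequality, with probability at least $1-1/n$, the sum of $\xi_e^2$ over the edges meeting $K$ is at most $Cm/L$ for every $K$. On this event, equation 2.9 gives $H(\hat Q)\le F(P^*)\le C/L$.

Write $\hat\theta=\beta f^2$, so that $\|f\|\le1$. Since $K$ is connected,

$$\max_Kf^2\le\frac2m\sum_{i\in K}f_i^2+Cm\sum_{e\subset K}(\nabla f)_e^2 .$$

The second bound in equation 2.9 now gives $\|\nabla f\|^2\le C/L+C(m^2/L)\|\nabla f\|^2$, and hence $\|\nabla f\|^2\le C/L$. So $f$ is within $C/\sqrt{L\lambda}$ of a constant vector. It follows that the nonnegative unit vectors $\sqrt{\hat Q}$ and $\sqrt{P^*}$ are within $C/\sqrt{L\lambda}$ of each other, and this distance bounds TV. ∎

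**4.2 Strengths That Attract the Estimate.** For the converse, we find a set that is cheap to separate from the rest and lower the energy inside it. The first step is a version of the Cheeger inequality with buffers (Makarychev, Makarychev, Shan, & Vijayaraghavan, 2024).

**Lemma 4.** *A slowly varying cutoff: Let $0<\delta<1$ and $L\lambda\le\delta^2$. There is $\psi:\Lambda\to[0,1]$ whose support $U$ satisfies $0<|U|\le n/2$ and*

$$\#\{i\in U:\psi_i<1\}+L\|\nabla\psi\|^2\le5\delta|U|.$$

**Proof.** Let $\phi$ be the positive part of an eigenvector for $\lambda$, with the sign chosen so that its support has at most $n/2$ items. Then $\|\nabla\phi\|^2\le\lambda\|\phi\|^2$. For $k\in\mathbb Z$, put

$$a_k=(1+\delta)^k,\qquad N_k=\#\{\phi>a_k\},\qquad\psi_k=\min\{1,(\phi-a_k)_+/(\delta a_k)\}.$$

Let $\Sigma=\sum_ka_k^2N_k$. Then $\|\phi\|^2\le3\delta\Sigma$ and $\sum_ka_k^2(N_k-N_{k+1})\le2\delta\Sigma$. Moreover, $\phi=\sum_k\delta a_k\psi_k$, and along an edge all the $\psi_k$ change in the same direction. Thus $\sum_k\delta^2a_k^2\|\nabla\psi_k\|^2\le\|\nabla\phi\|^2$, and

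$$\sum_ka_k^2\big(N_k-N_{k+1}+L\|\nabla\psi_k\|^2\big)\le5\delta\Sigma .$$

Some $\psi_k$ with $N_k>0$ therefore has the required property. ∎

Call an edge meeting $U$ a *rim edge* unless $\psi=1$ at both ends. There are at most $C\delta|U|$ rim edges. Every component of $U$ meets one, so $U$ has at most $C\delta|U|$ components, and $|U|\ge c/\delta$.

For $W\subset\Lambda$, let $E(W)$ be the set of edges inside $W$. Let $\Pi_W$ be the orthogonal projection of $\mathbb R^{E(W)}$ onto the range of $\nabla_\beta$. Its rank is $|W|$ minus the number of components of $W$. The least squares residual $R_W=\|(I-\Pi_W)\xi\|^2$ satisfies

$$L\,\mathbb ER_W=\sum_{e\in E(W)}(\beta_i+\beta_j)\big(1-(\Pi_W)_{ee}\big).\tag{4.1}$$

**Lemma 5.** *Lowering the residual: There is $c_1=c_1(D,\kappa)>0$ such that, for all small $\delta$ and $U$ as in lemma 4, some $\beta\in\{1,\kappa\}^\Lambda$ equal to one outside $U$ satisfies*

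$$L\,\mathbb ER_U\le(D-2-c_1)\,\beta(U),\qquad L\,\mathbb ER_{U^c}\ge(D-2-C\delta)\,\beta(U^c).$$

**Proof.** The second bound follows from equation 4.1, because $2|E(U^c)|\ge D|U^c|-C\delta|U|$ and $|U|\le|U^c|$.

For the first, let $\beta=\kappa$ on an independent set $S\subset U$ and $\beta=1$ elsewhere. Let $J$ be the coordinate projection onto the edges of $E(U)$ that meet $S$. By equation 4.1,

$$L\,\mathbb ER_U\le D\beta(U)-2(1-C\delta)|U|-(\kappa-1)\operatorname{tr}(J\Pi_U).$$

It is therefore enough to find $S$ with $\operatorname{tr}(J\Pi_U)\ge2|S|+c|U|$.

Let $\Pi$ be the projection $\Pi_U$ for $\beta\equiv1$. Let $\sigma_k\in[0,1]$ be the eigenvalues of $\Pi J\Pi$ on the range of $\Pi$. Our choice of $\beta$ multiplies the squared coefficients of $\nabla_\beta$ on the edges meeting $S$ by $1+t$, where $t=(\kappa-1)/(\kappa+1)$. Hence

$$\operatorname{tr}(J\Pi_U)=\sum_k\frac{(1+t)\sigma_k}{1+t\sigma_k}\ge\sum_k\Big[\sigma_k+\frac t2\sigma_k(1-\sigma_k)\Big]=\operatorname{tr}(J\Pi)+\frac t2\sum_{e,e'}J_{ee}(1-J_{e'e'})\Pi_{ee'}^2 .$$

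Color $U$ properly with $D+1$ colors and pick a color uniformly. Put each vertex of that color in $S$ independently with probability $1/2$. Each vertex lies in $S$ with probability $q=1/(2D+2)$, so

$$\mathbb E\big[\operatorname{tr}(J\Pi)-2|S|\big]=2q(\operatorname{rank}\Pi-|U|)\ge-C\delta|U|.$$

For $e\ne e'$, we have $\mathbb E[J_{ee}(1-J_{e'e'})]\ge q/4$. Also $\Pi_{ee}\ge1/D$, as one sees by projecting onto the gradient of the indicator of an endpoint of $e$. Therefore

$$\sum_{e\ne e'}\Pi_{ee'}^2=\sum_e\Pi_{ee}(1-\Pi_{ee})\ge\frac{|E(U)|-|U|}D\ge\frac{D/2-1-C\delta}D\,|U|.$$

Since $D\ge3$, some outcome $S$ has the required property when $\delta$ is small. ∎

**4.3 Lower Bound.** We can now show that the order $1/\lambda$ in theorem 2 cannot be improved on any of these graphs.

**Theorem 3.** *Necessity of the spectral gap condition: There is $c=c(D,\kappa)>0$ with the following property. For every connected $D$-regular graph and every $1\le L\le c/\lambda$, there is $\beta\in[1,\kappa]^\Lambda$ such that $\mathrm{TV}(\hat Q,P^*)\ge c$ with probability at least $0.9$.*

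**Proof.** Fix a small $\delta$ and then a large $L_0=L_0(\delta)$. The constants $C$ below depend on neither. First suppose that $L\ge L_0$ and $L\lambda\le\delta^2$. Take $\psi$, $U$, and $\beta$ from lemmas 4 and 5, and put $x=L\,\mathbb ER_U/\beta(U)$.

We have $\operatorname{Var}R_W\le C|W|/L^2$ and $|U^c|\ge|U|\ge c/\delta$. So with probability $0.98$,

$$\|\xi\|^2\le Cn/L,\qquad|R_W-\mathbb ER_W|\le C\sqrt\delta\,|W|/L\quad(W=U,U^c).\tag{4.2}$$

*A distribution of low energy.* Let $Z$ consist of the endpoints in $U$ of the rim edges, together with every $\lfloor1/\delta\rfloor$th vertex on a tour of each component of $U$. Then $|Z|\le C\delta|U|$, and each vertex of $U$ is within distance $1/\delta$ of $Z$ inside $U$.

Let $v$ minimize $\sum_{e\in E(U)}(\xi-\nabla_\beta v)_e^2$ among the vectors vanishing on $Z\cup U^c$. The constraint removes at most $|Z|$ dimensions. The minimum therefore exceeds $R_U$ by a nonnegative amount of mean at most $C\delta|U|/L$.

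Each $v_i$ is linear in $\xi$, and summing along a path to $Z$ gives $|v_i|\le C\delta^{-1/2}\|\xi\|$. Hence $v_i$ is subgaussian with variance proxy $C/(\delta L)$. For large $L_0$, each of $|v_i|$ and $|\xi_e|$ exceeds $\delta$ with probability at most $\delta/L$.

Let $\bar v$ be $v$ truncated to $[-\delta,\delta]$, and let $\theta^\circ=\beta\psi^2e^{\bar v}$. Its total mass is $(1+O(\delta))\beta(U)$. On rim edges, $v=0$ at both ends, and we use equation 2.9 with $f=\psi$. On the other edges of $E(U)$, we use equation 2.10 when it applies and $h_e\le C$ when it does not. Together these give

$$\mathbb E\big(2H(\theta^\circ)-R_U\big)_+\le C\delta|U|/L.$$

Normalize $\theta^\circ$, and use Markov's inequality, equation 4.2, and $H\le F\le H/(1-H)$. Outside a further event of probability $0.02$,

$$2L\,H(\hat Q)\le x+C\sqrt\delta.\tag{4.3}$$

*Distributions near the truth have higher energy.* Suppose that $\mathrm{TV}(\hat Q,P^*)\le\delta^2$, and let $\theta=\beta(\Lambda)\hat\theta$. All but $C\delta n$ vertices satisfy $|\log(\theta_i/\beta_i)|\le\delta$. With probability $0.98$, all but $\delta n$ edges satisfy $|\xi_e|\le\delta$. So equation 2.10 applies outside a set $X$ of at most $C\delta n$ edges.

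Drop the edges between $U$ and $U^c$, and drop those in $X$. Dropping $X$ adds at most $|X|$ free parameters to the least squares problem. Thus

$$2H(\theta)\ge(1-C\delta)\big(R_U+R_{U^c}-\|\Pi'_X\xi\|^2\big)-C\delta\|\xi\|^2,$$

where $\Pi'_X$ is an orthogonal projection of rank at most $|X|$ determined by $X$.

For fixed $X$, the probability that $\|\Pi'_X\xi\|^2>C(|X|+t)/L$ is at most $e^{-t}$ (Hsu, Kakade, & Zhang, 2012). There are at most $\exp(C\delta\log(1/\delta)\,n)$ choices of $X$. With probability $0.98$, all of them satisfy $\|\Pi'_X\xi\|^2\le C\sqrt\delta\,n/L$. Since $\beta(U^c)\ge\beta(\Lambda)/(1+\kappa)$, lemma 5 and equation 4.2 give

$$2L\,H(\hat Q)\ge x+\frac{c_1}{1+\kappa}-C\sqrt\delta .$$

For small $\delta$ this contradicts equation 4.3. Hence $\mathrm{TV}(\hat Q,P^*)>\delta^2$ with probability at least $0.9$.

*The case $L<L_0$.* Take $\beta\equiv1$. Since $\lambda\ge n^{-2}$, a small $c$ forces $n$ to be large. Consider an independent set of at least $n/(D+1)$ items. With probability $0.9$, one of them wins all its games, and a fraction at least $2^{-DL_0-1}$ of them lose all their games. The point mass at the undefeated item has $F=0$, so $h_e(\hat Q)=0$ on every edge. This forces $\hat\theta_j=0$ at every winless item, and the error is at least a constant. ∎

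## 5 Equal Items on a Torus

In this section, the graph is the nearest-neighbor torus $(\mathbb Z/\ell\mathbb Z)^d$ with $d\ge2$ fixed. Thus $n=\ell^d$, and $\lambda$ is of order $\ell^{-2}$. We take $\beta\equiv1$. Constants depend only on $d$.

A scaling argument of the type due to Imry and Ma (1975) predicts the result. The average energy in a box of side $r$ fluctuates by $r^{-d/2}/L$, while confinement to the box costs $r^{-2}$. Confinement should pay when $L\ll r^{2-d/2}$. The difficulty is that both quantities are far smaller than the energy itself, which is of order $1/L$. We therefore work with the exact identity 2.6 and never compute the mean energy.

**5.1 The Potential and the Green Function.** Put $\eta_{ij}=2\alpha_{ij}-1$, $z_{ij}=\operatorname{artanh}\eta_{ij}$, $\theta=e^{2u}$, and $s=z-\nabla u$. Then

$$V_i(\theta)=\sum_{j\sim i}\big(1-e^{(1-\eta_{ij})s_{ij}}\big).\tag{5.1}$$

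For $e=(i,j)$, differentiation at fixed $\theta$ gives

$$\theta_i\frac{\partial V_i}{\partial\eta_e}=g_e\big(\alpha_{ij}s_e-\tfrac12\big),\qquad\theta_j\frac{\partial V_j}{\partial\eta_e}=g_e\big(\alpha_{ji}s_e+\tfrac12\big).\tag{5.2}$$

For $1\le T\le\ell^2$, let $G=(\Delta+1/T)^{-1}$ and $\Gamma=T^{(1-d/4)_+}$. Let $\mathsf Df=(\nabla f,T^{-1/2}f)$, so that $G^{-1}=\mathsf D^\top\mathsf D$, and put $K=\mathsf DG\mathsf D^\top$. For a translation-invariant operator, $\|\cdot\|_q$ denotes the $\ell^q$ norm of its convolution kernel.

**Lemma 6.** *Kernel bounds: We have*

$$\|\mathsf DG\|_1\le C\sqrt T,\qquad\|K\|_1+\|\mathsf DG\|_2\le C\log\ell,\qquad\|\mathsf DG\|_{4/3}\le C\sqrt\Gamma\log\ell .$$

*The middle bound also holds with $\nabla$ and the pseudoinverse $\Delta^+$ in place of $\mathsf D$ and $G$.*

**Proof.** The heat kernel $p_t=e^{-t\Delta}$ satisfies the standard bounds $\|\nabla p_t\|_1\le C(1+t)^{-1/2}$ and $\|p_t\|_\infty\le C\min(1+t,\ell^2)^{-d/2}$. By the semigroup property, for $k\le2$,

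$$\|\nabla^kp_t\|_q\le C(1+t)^{-k/2}\min(1+t,\ell^2)^{-d(1-1/q)/2}.$$

Now use $G=\int_0^\infty e^{-t/T}p_t\,dt$. A kernel with $k$ factors of $\mathsf D$ has norm at most

$$C\int_0^\infty e^{-t/T}\min(1+t,T)^{-b}\,dt,\qquad b=\frac k2+\frac d2\Big(1-\frac1q\Big).$$

This is $O(T^{1-b})$ for $b<1$ and $O(\log\ell)$ for $b\ge1$. For $\Delta^+$, the same computation covers $t\le\ell^2$. Later times contribute $O(1)$, by the spectral gap and $\|\cdot\|_1\le C\sqrt n\,\|\cdot\|_2$. ∎

**5.2 An Approximate Ground State.** We construct a nearly uniform vector whose potential is nearly constant. Adding a mass term and estimating the sensitivity to each edge are devices from stochastic homogenization (Gloria & Otto, 2011).

**Lemma 7.** *A nearly constant potential: Suppose that $T\le\ell^2$ and $L_*=\min(L,T)\ge\Gamma\log^{18}\ell$. Put $\varepsilon=\log^{-5}\ell$ and $\tau=L_*^{-1/2}\log^2\ell$. With high probability as $\ell\to\infty$, there are a vector $u$ and a number $\nu$ such that*

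$$\|u\|_\infty\le\varepsilon,\qquad\|\eta\|_\infty+\|\nabla u\|_\infty\le C\tau,\qquad\max_i|V_i(e^{2u})-\nu|\le\varepsilon/T .$$

**Proof.** Let $\bar\eta=L_*^{-1/2}\log\ell$. By Hoeffding's inequality, $\|\eta\|_\infty\le\bar\eta$ with high probability. We condition on this event, which leaves the $\eta_e$ independent and identically distributed.

For any $\eta\in[-\bar\eta,\bar\eta]^E$, the function $H(\theta)+(2T)^{-1}\sum_i(\theta_i\log\theta_i-\theta_i)$ is strictly convex and coercive. Its minimizer $e^{2u}$ is positive, depends smoothly on $\eta$, and solves

$$V_i(e^{2u})+u_i/T=0.\tag{5.3}$$

Evaluating equation 5.1 at the extreme points of $u$ gives $\|u\|_\infty\le CT$. Since $V$ is unchanged by adding a constant to $u$, it suffices to show that $u$ is within $\varepsilon$ of a constant and has gradient $O(\tau)$.

*Step 1: The gradient.* Suppose that $\|u-a\|_\infty\le3\varepsilon$ for some constant $a$. By equation 5.3, the oscillation of $V$ is at most $6\varepsilon/T\le\bar\eta^2$. Equation 2.6 gives $\sum_iV_i\theta_i\ge0$ and $\sum_iV_i\le H(1)\le Cn\bar\eta^2$. Hence $\|V\|_\infty\le C\bar\eta^2$.

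Put $N=\|\nabla u\|_\infty\le6\varepsilon$, and suppose that $N\ge\bar\eta$. Expanding equation 5.1 gives $\Delta u=\nabla^\top z+O(N^2)$. The number $T'=\varepsilon/N^2$ lies in $[1,\ell^2]$, and

$$(\Delta+1/T')(u-a)=\nabla^\top z+O(N^2).$$

Lemma 6, applied with $T'$, gives $N\le C\bar\eta\log\ell+C\sqrt\varepsilon\,N$. In every case, therefore, $N\le C\tau$ and $\|s\|_\infty\le C\tau$.

*Step 2: Sensitivity to one edge.* Under the same supposition, let $\theta=e^{2(u-a)}$, so that $\theta_i=1+O(\varepsilon)$ and $g_e=2+O(\varepsilon)$. Differentiate equation 5.3 in $\eta_e$, and multiply each row by the corresponding entry of $\theta$. By equation 5.2, the derivative $\dot u$ solves

$$\mathcal A\dot u=\tfrac12g_e(1_i-1_j)-g_es_e(\alpha_{ij}1_i+\alpha_{ji}1_j).\tag{5.4}$$

Here $\mathcal A$ is the Laplacian with conductances $(1-\eta^2)g/2$, plus $\operatorname{diag}(\theta)/T$. Thus $\mathcal A=\mathsf D^\top(I+\Theta)\mathsf D$, where $\Theta$ is diagonal with entries $O(\varepsilon)$. It follows that

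$$\mathsf D\mathcal A^{-1}=(I+K\Theta)^{-1}\mathsf DG,\qquad\mathcal A^{-1}=G\mathsf D^\top\mathsf D\mathcal A^{-1}.$$

Write $|\cdot|$ for entrywise absolute values, and put $\mathcal N=\sum_{k\ge0}(C\varepsilon|K|)^k$. Then $\|\mathcal N\|_1\le C$ by lemma 6, and entrywise,

$$|\mathsf D\mathcal A^{-1}|\le\mathcal N|\mathsf DG|,\qquad|\mathcal A^{-1}|\le|G\mathsf D^\top|\,\mathcal N\,|\mathsf DG|.$$

The right sides are deterministic. By Young's convolution inequality and lemma 6, their $\ell^2$ norms are at most $C\log\ell$ and $C\Gamma\log^2\ell$. Since $\mathcal A$ is symmetric, equation 5.4 yields deterministic numbers $m_{ek}\ge2\bar\eta|\dot u_k|$ with

$$\Big(\sum_em_{ek}^2\Big)^{1/2}\le C\bar\eta\big(\log\ell+\tau\Gamma\log^2\ell\big)\le\sigma:=C\log^{-7}\ell\quad\text{for all }k.$$

Since $\sigma<\varepsilon$, integrating along a segment gives the following statement:

(S) If $\|u-a\|_\infty\le2\varepsilon$, then changing $\eta_e$ within $[-\bar\eta,\bar\eta]$ changes each $u_k$ by at most $m_{ek}$.

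*Step 3: Continuation in the noise level.* For $t\in[0,1]$, solve equation 5.3 with data $t\eta$. By translation invariance, $a_t=\mathbb Eu_k$ does not depend on $k$. Put $X_t=\|u-a_t\|_\infty$ and $Y_t=\min(X_t,\varepsilon)$.

If $X_t\le2\varepsilon$ and the maximum is attained at $k$, then by (S), changing $\eta_e$ lowers $Y_t$ by at most $m_{ek}$. If $X_t>2\varepsilon$, no single change brings $X_t$ below $\varepsilon$, by (S) applied to the changed data. The squares of the largest possible decreases therefore sum to at most $\sigma^2$. For a function of independent variables with this property,

$$\Pr(Y_t>\mathbb EY_t+y)\le e^{-y^2/(2\sigma^2)}$$

(Boucheron, Lugosi, & Massart, 2013, theorem 6.7). Consequently,

$$\mathbb EY_t\le\varepsilon/2\quad\Longrightarrow\quad\Pr(X_t\ge\varepsilon)\le\exp(-c\log^4\ell).\tag{5.5}$$

Assume $\mathbb EY_t\le\varepsilon/2$. Let $p=\log\ell$, and let $u^{(e)}$ be the solution after resampling $\eta_e$. Burkholder's inequality for the Doob martingale, with (S) and equation 5.5, gives

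$$\|u_k-a_t\|_{L^p}\le p\Big(\sum_e\|u_k-u_k^{(e)}\|_{L^p}^2\Big)^{1/2}\le p\big(\sigma+CT\sqrt n\,e^{-c\log^3\ell}\big).$$

Hence $\mathbb EY_t\le\mathbb EX_t\le Cn^{1/p}\log^{-6}\ell\le\varepsilon/4$.

The function $t\mapsto\mathbb EY_t$ is continuous, vanishes at zero, and takes no value in $(\varepsilon/4,\varepsilon/2]$. So $\mathbb EY_1\le\varepsilon/4$. By equation 5.5 and step 1, $u-a_1$ has the required properties with $\nu=-a_1/T$. ∎

**5.3 Consistency.** Taking $T=\ell^2$ in lemma 7 gives the upper side of the transition.

**Theorem 4.** *Consistency for equal items: Let $d\ge2$ and $\ell\to\infty$.*

1. *If $L\ge n^{(2/d-1/2)_+}\log^{18}n$, then $\mathrm{TV}(\hat Q,P^*)\to0$ in probability.*
2. *If $L\ge\log^{18}n$, the MLE exists with high probability and its TV error tends to zero in probability.*

**Proof.** For part 1, take $\theta=e^{2u}$ from lemma 7 with $T=\ell^2$, and write $\hat\theta=\theta f^2$. Equations 2.4 and 2.6 give

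$$H(\hat Q)\ge\nu-\varepsilon\ell^{-2}+c\|\nabla f\|^2.$$

The distribution $\bar Q=\theta/\theta(\Lambda)$ has $H(\bar Q)\le\nu+\varepsilon\ell^{-2}$. By equation 2.9, it has $h_e(\bar Q)=o(1/n)$ uniformly in $e$. Therefore

$$H(\hat Q)\le F(\bar Q)\le H(\bar Q)+\sum_eh_e(\bar Q)^2\le\nu+o(\ell^{-2}).$$

Hence $\|\nabla f\|^2=o(\lambda)$. So $f$, and also $\sqrt{\hat\theta}=e^uf$, is within $o(1)$ of a constant vector.

For part 2, let $\bar\eta=L^{-1/2}\log\ell$ and condition on $\|\eta\|_\infty\le\bar\eta$. The likelihood equation for $\theta\propto e^{2u}$ is $\nabla^\top(\eta-\tanh\nabla u)=0$. Put $K_0=\nabla\Delta^+\nabla^\top$. By lemma 6, the map $y\mapsto K_0(\eta+y-\tanh y)$ is a contraction of the ball $\|y\|_\infty\le C\bar\eta\log\ell$. Its fixed point is the gradient of a solution $u$, which we normalize by $\sum_ku_k=0$.

Differentiating in $\eta_e$ gives $\nabla^\top(I+\Theta)\nabla\dot u=1_i-1_j$, with $\Theta$ diagonal and $O(\log^{-14}\ell)$. The Neumann series of step 2 then gives deterministic difference bounds for $u_k$ of $\ell^2$ norm at most $C\bar\eta\log\ell\le C\log^{-7}\ell$. Translation invariance gives $\mathbb Eu_k=0$. By the bounded differences inequality, $\|u\|_\infty\to0$ in probability. ∎

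The factor $\Gamma$ enters only through the last term of equation 5.4, which has no counterpart for the MLE. We next show that its effect is real.

**5.4 Fluctuation of the Energy in a Box.** Let $d\in\{2,3\}$, fix $M\ge1$, and let $L\to\infty$. Put

$$r=\big\lceil(ML)^{2/(4-d)}\big\rceil,\qquad T=r^{1.9},\qquad\gamma=r^{-d/2}.$$

Then $T\ge L^{1.9}$, $\gamma\le1/L$, and $\gamma/L\ge M/r^2$. For a box $B$ of side $r$, let $\mu(B)$ be the minimum of $H$ over the distributions supported in the interior of $B$. Let $Q^B$ be a minimizer. Both depend only on the edges inside $B$.

The next proof follows the coupling approach to lower bounds on fluctuations (Chatterjee, 2019). We lower the energy by a change of the data that is hard to detect.

**Lemma 8.** *Spread of the box energy: With constants independent of $M$, we have $\max_eh_e(Q^B)\le C/T$ with high probability. Moreover, uniformly in $y$,*

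$$\Pr\big(\mu(B)\le y-cM/r^2\big)\ge c\Pr\big(\mu(B)\le y\big)^2-o(1).$$

**Proof.** Close $B$ into a torus of side $r$ by adding edges with independent auxiliary data. Since $\Gamma=O((ML)^{0.95})$, lemma 7 applies to this torus, with $\varepsilon=\log^{-5}r$ and $\tau=L^{-1/2}\log^2r$. Let $\theta=e^{2u}$ be the resulting vector, and write $Q^B=\theta f^2$. Then $\|f\|=1+o(1)$.

*Step 1: Regularity.* Compare $f$ with a tent function on $B$ in equation 2.6. This gives $c\|\nabla f\|^2\le2\varepsilon/T+C/r^2$. Ladyzhenskaya's inequality states that $\|f\|_4^4\le C\|\nabla f\|^d\|f\|^{4-d}$ for finitely supported functions on $\mathbb Z^d$, $d=2,3$. Thus

$$\|\nabla f\|^2\le C/T,\qquad\|f\|_4^4\le CT^{-d/2},\qquad\sum_e|f_i^2-f_j^2|\le CT^{-1/2}.\tag{5.6}$$

In particular, $f_i^2\le C\Gamma/T$. Equation 2.9, applied to $e^uf$, gives $h_e(Q^B)\le C(1+\tau^2\Gamma)/T\le C/T$.

*Step 2: The noise is aligned with the residual.* Around each unit square, the circulation of $s$ equals that of $z=\eta+O(\tau^3)$. The circulation of $\eta$ has variance $4/L$. The law of large numbers, applied to $cr^d$ edge-disjoint squares, gives $\|s\|^2\ge cr^d/L$ with high probability.

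By equation 2.5, $h_e(\theta)\ge cs_e^2$. Since $H(\theta)=\sum_iV_i\theta_i$ and the oscillation of $V$ is $o(1/L)$, we obtain $\min_iV_i\ge c/L$. On the other hand, equation 5.1 gives $V_i\le\sum_{j\sim i}(\eta_{ij}-1)s_{ij}$. Multiplying by $f_i^2$ and summing, we find

$$\sum_e\eta_es_e(f_i^2+f_j^2)\ge\frac cL-C\tau T^{-1/2}\ge\frac c{2L}.\tag{5.7}$$

*Step 3: Shrinking the noise.* Independently on each edge, with probability $\gamma L|\eta_e|/2$, reverse one game won by the leader. The new data are $\eta'=\eta+\zeta$, where $\zeta_e\in\{0,-2\operatorname{sgn}(\eta_e)/L\}$. Given $\eta$,

$$\mathbb E\zeta_e=-\gamma\eta_e,\qquad\mathbb E|\zeta_e|\le C\gamma\tau,\qquad\mathbb E\zeta_e^2\le C\gamma\tau/L.$$

Let $H'$ be the new energy. Apply equation 2.6 to both data sets, with the same $\theta$ and $f$. Equations 2.4 and 5.2 give

$$H'(Q^B)-H(Q^B)=\sum_e\zeta_es_e(f_i^2+f_j^2)+\mathcal R,$$

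$$|\mathcal R|\le C\sum_e|\zeta_e|\Big[|f_i^2-f_j^2|+\Big(\varepsilon\tau+\frac1L\Big)(f_i^2+f_j^2)+L(\nabla f)_e^2\Big].$$

By equation 5.6 and $\varepsilon\tau^2=1/(L\log r)$, the conditional mean of $|\mathcal R|$ is at most

$$C\gamma\tau\big(T^{-1/2}+\varepsilon\tau+1/L+L/T\big)=o(\gamma/L).$$

By equation 5.7, the main term has conditional mean at most $-c\gamma/L$. Its conditional variance is at most $C\gamma\tau^3T^{-d/2}/L=o(\gamma^2/L^2)$. With high probability, the new box energy therefore satisfies

$$\mu'(B)\le\mu(B)-cM/r^2.\tag{5.8}$$

*Step 4: The change is hard to detect.* For $S\ge0$, the probabilities of $L\eta_e=S+2$ and $L\eta_e=S$ have ratio $(L-S)/(L+S+2)$. At $S\ge2$, the likelihood ratio of $L\eta'_e$ to $L\eta_e$ is thus

$$1+\frac\gamma2\Big[(S+2)\frac{L-S}{L+S+2}-S\Big]=1+O\big(\gamma(1+S^2/L)\big).$$

It is even in $S$, and it is $1+O(\gamma)$ for $|S|\le1$. Its mean is one, so its second moment is $1+O(\gamma^2)$. There are $dr^d=d\gamma^{-2}$ edges, so the joint likelihood ratio has second moment at most $C$. By the Cauchy-Schwarz inequality, $\Pr(\mu'(B)\le x)^2\le C\Pr(\mu(B)\le x)$ for every $x$. Together with equation 5.8, this proves the lemma. ∎

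**5.5 Localization.** We finish by comparing many independent boxes.

**Theorem 5.** *Localization for equal items: Let $d\in\{2,3\}$, $L\to\infty$, and $L=o(n^{2/d-1/2})$. With high probability, $\hat Q$ assigns probability $1-o(1)$ to a set of $o(n)$ items. In particular, $\mathrm{TV}(\hat Q,P^*)\to1$ in probability.*

**Proof.** Fix a small $\delta>0$ and then a large $M$. Since $r=o(\ell)$, we can place $k\to\infty$ disjoint boxes of side $r$ that cover all but $o(n)$ items. Their energies are independent and identically distributed. Choose $y$ with

$$\Pr(\mu(B)<y)\le\delta\le\Pr(\mu(B)\le y).$$

With high probability, all but $2\delta k$ boxes have $\mu(B)\ge y$. By lemma 8, with high probability some box $B_0$ has both $\mu(B_0)\le y-cM/r^2$ and $\max_eh_e(Q^{B_0})\le C/T$.

Also $H(\hat Q)\le F(P^*)\le C/L$ with high probability, and then $1\le\hat w_e\le1+2h_e(\hat Q)\le2$. Lemma 2 gives

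$$\hat\mu\le\hat H(Q^{B_0})\le\mu(B_0)+\frac C{LT}\le y-\frac{cM}{2r^2},$$

because $r^2=o(LT)$.

Now take any box with $\mu(B)\ge y$. Let $B^\circ$ be the set of its items at distance at least $\delta r$ from its boundary. Choose $\chi\ge0$ supported in the interior of $B$, with $\chi=1$ on $B^\circ$ and $|\nabla\chi|\le1/(\delta r)$. By equation 2.7 and $g_e(\hat\theta)\le\hat\theta_i+\hat\theta_j$,

$$\mu(B)\sum_i\hat\theta_i\chi_i^2\le\hat H(\hat\theta\chi^2)\le\hat\mu\sum_i\hat\theta_i\chi_i^2+\frac{C\,\hat\theta(B)}{\delta^2r^2}.$$

Hence $\hat\theta(B^\circ)\le C\hat\theta(B)/(\delta^2M)\le\delta\,\hat\theta(B)$ for large $M$. The union of these sets $B^\circ$ contains $(1-C\delta)n$ items and has estimated probability at most $\delta$. Letting $\delta$ tend to zero slowly completes the proof. ∎

## 6 Discussion and Concluding Remarks

In this letter, we interpreted the *em* estimate as a ground state and determined when it can be trusted on three kinds of design. Fujimoto et al. (2011) identified the hidden total probability of the compared items as the feature that separates their objective from the likelihood. The same feature makes the estimate respond to the consistency of an item's results as well as to its strength. In a large design, this response can dominate. With $L=\lceil n^{1/3}\rceil$ on the two-dimensional torus, for example, every observed frequency among equal items tends to $1/2$ and the MLE is consistent, yet the *em* error tends to its largest possible value.

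Our results are asymptotic or involve unspecified constants, and we did not optimize the exponent 18. By localization we mean concentration on $o(n)$ items; we have not proved exponential decay. We also leave open the behavior at $L\asymp n^{2/d-1/2}$, and the worst-case threshold for growing degree or for $\lambda>(\log n)^{-2}$.

Finally, we treated uniform weights, which here coincide with weights proportional to the number of observations. The variance-based and adaptive weights considered by Fujimoto et al. (2011) depend on the outcomes and are not covered. Whether such a rule can remove the transition is an open question.
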